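\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\re}{\mathrm e}
\newcommand{\half}{\tfrac12}

\title{Exact filters for diffusing messages in L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal filter of Brody, Hughston and Yang for a constant message in L\'evy noise needs a single statistic, whatever the noise type. We determine when finitely many statistics suffice if the message moves. The noise is scalar. The message is a smooth non-constant function of a non-exploding state, which is either a smooth nondegenerate diffusion on an open interval or a Brownian motion in $\R^d$ with smooth gradient drift. A filter is called finite-dimensional if the \emph{a posteriori} law depends continuously on finitely many continuous functionals of the observed path. For compactly supported priors we give a necessary and sufficient condition for this property, and we find the filter whenever the condition holds. Up to sign and drift, the noise types that occur are exactly Brownian motion and the subordinators. We thus obtain exact recursive filters of fixed dimension for suitable ergodic states in Poisson, gamma, negative binomial and inverse Gaussian noise. In variance gamma or normal inverse Gaussian noise, no message of the class considered has a finite-dimensional filter.
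\end{abstract}

\section{Introduction}

An agent who tracks a linear Gaussian signal through white noise need not remember the observations. The Kalman--Bucy filter condenses them into a mean and a covariance, from which the whole \emph{a posteriori} distribution can be recovered. Bene\v s (1981) showed that the same economy is possible for certain nonlinear signals. It is enough that the sensor $h$ be affine, that the drift be a gradient $\nabla F$, and that $\Delta F+|\nabla F|^2+h^2$ be a quadratic polynomial.

The search for further examples led to the estimation algebra of Mitter (1979) and Brockett \& Clark (1980). This gave non-existence theorems (Hazewinkel \emph{et al.}\ 1983, Chaleyat-Maurel \& Michel 1984) and structure theorems, in particular for gradient drifts (Ocone 1981, Tam \emph{et al.}\ 1990, Dong \emph{et al.}\ 1991). That theory concerns Brownian noise. When the observations jump, general filtering equations are available (see, e.g., Germ \& Gy\"ongy 2022), but exact solutions are scarce. Rhodes \& Snyder (1977) obtain a Gaussian filter from marked points whose total rate does not depend on the signal. For count data there are exact filters whose size grows with the number of counts (Boel \& Bene\v s 1980, Chaleyat-Maurel \& Genon-Catalot 2006, Papaspiliopoulos \& Ruggiero 2014). Otherwise one usually approximates (Harel \emph{et al.}\ 2016), and the survey of Kutschireiter \emph{et al.}\ (2020) notes the lack of a closed-form filter for point-process observations.

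Brody, Hughston \& Yang (2013) proposed a way of carrying a message in any L\'evy noise with exponential moments. The message $X$ is the parameter of an Esscher transformation. Their Proposition~4 states that if the noise has exponent $\psi_0$, and $X$ has prior $\pi$, then the optimal filter is
\begin{equation}\label{static}
\pi_t(\rd x)\propto\exp\big(x\xi_t-\psi_0(x)t\big)\,\pi(\rd x).
\end{equation}
So the current observation $\xi_t$ is the only statistic needed. The message here is constant in time, as it is in the later studies of such channels by Jiao \emph{et al.}\ (2017) and Bayraktar \& Wang (2026).

Our aim is to find how far the exactness of (\ref{static}) extends to a message $X_t=h(Z_t)$, where $Z$ is a non-exploding Brownian motion with smooth drift $\nabla F$, on $\R^d$ or on an interval. The answer is governed by the function
\[
U=\half\big(\Delta F+|\nabla F|^2\big)+\psi_0(h).
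\]
Take a compactly supported prior, and require the statistics and their read-out to be continuous. On $\R^d$, the filter is then finite-dimensional exactly when $h$ and $U$ are polynomials of degree at most two, apart from a term of $U$ in unobserved coordinates. There is one more family, of Bessel type, on the half-line. These conditions restrict the noise. An affine sensor requires Brownian noise, and gives the filters of Bene\v s. A quadratic sensor requires the noise to be a subordinator, up to sign and drift, and every subordinator occurs. To our knowledge both the subordinator filters and the classification for noise with jumps are new. For necessity we need only one prior and one time, and we do not assume that the filter is recursive or differentiable.

Several ingredients are borrowed. Removing a gradient drift by a change of measure is the method of Bene\v s, and drifts designed to make a filter exact appear also in Brigo (1997). The Riccati computation of quadratic functionals goes back to Cameron and Martin and, for Bessel processes, to Pitman \& Yor (1982). Gonon \& Teichmann (2020) use Riccati equations to approximate filters for affine signals. The use of commutators and the reduction to quadratic functions follow the estimation algebra literature cited above, and the obstruction caused by boundaries was noticed by Ocone \emph{et al.}\ (1982).

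Section~\ref{sec2} introduces moving messages and states the classification as Theorem~\ref{main}. Propositions~\ref{noise}--\ref{exist} identify the noise types, construct the filters, and show that the models exist. Section~\ref{sec3} proves the converse through Propositions~\ref{repr}--\ref{quad}. Section~\ref{sec4} applies the results to the seven noise types of Brody, Hughston and Yang.

\section{L\'evy information with a moving message}\label{sec2}

Under a measure $\mathbb P_0$, let $\{\xi_t\}$ be a real L\'evy process with exponent
\begin{equation}\label{LK}
\psi_0(x)=\ln\E_0[\re^{x\xi_1}]
=px+\half qx^2+\int\big(\re^{xz}-1-xz\mathbf 1_{\{|z|<1\}}\big)\nu(\rd z).
\end{equation}
We assume that $(q,\nu)\ne(0,0)$, and that the interval on which $\psi_0$ is finite has nonempty interior $A^\circ$.

The state space $O$ is either $\R^d$ or an open interval. Let $F\in C^\infty(O)$, and let $Z$ be independent of $\xi$ and satisfy
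\[
\rd Z_t=\nabla F(Z_t)\,\rd t+\rd B_t,
\]
where $B$ is a standard Brownian motion. We assume that, from every starting point, $Z$ stays in $O$ for all time. Every time-homogeneous non-exploding diffusion on an open interval, with smooth coefficients and nonvanishing volatility, takes this form after a change of coordinate. The law $\pi$ of $Z_0$ is the \emph{prior}. The \emph{sensor} is a smooth non-constant function $h:O\to A^\circ$, and the message is $X_t=h(Z_t)$. These assumptions are in force throughout. No growth conditions are imposed.

\begin{definition}
Under a measure $\mathbb P$, the process $\xi$ is a L\'evy information process with moving message $X$ if, given $Z$, it has independent increments and, for imaginary $\theta$,
\[
\E\big[\re^{\theta(\xi_t-\xi_s)}\,\big|\,Z\big]
=\exp\int_s^t\big(\psi_0(\theta+X_u)-\psi_0(X_u)\big)\rd u.
\]
\end{definition}

For a c\`adl\`ag path $\omega$ starting at zero, put $\int_0^tX\,\rd\omega=X_t\omega_t-\int_0^t\omega\,\rd X$, and set
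\[
\rho_t^\omega=\exp\Big(\int_0^tX\,\rd\omega-\int_0^t\psi_0(X_s)\,\rd s\Big),
\qquad
\sigma_t^\omega(\phi)=\E_0\big[\phi(Z_t)\rho_t^\omega\big].
\]
We have $\E_0\exp\int x\,\rd\xi=\exp\int\psi_0(x_s)\,\rd s$ for piecewise continuous deterministic $x$ whose real part stays in a compact subset of $A^\circ$. Hence, on any horizon $T$, the formula $\rd\mathbb P=\rho_T^\xi\,\rd\mathbb P_0$ gives a measure as in the definition, and leaves the law of $Z$ unchanged. By the Bayes formula (Kallianpur \& Striebel 1968), the $\mathbb P$-conditional law of $Z_t$ given $\{\xi_s\}_{s\le t}$ is
\begin{equation}\label{bayes}
\pi_t=\sigma_t^\xi/\sigma_t^\xi(1).
\end{equation}
For a constant message the same calculation gives (\ref{static}). In general (\ref{bayes}) involves the whole observed path.

Let $\mathcal W_T$ be the support of the law of $\xi$ in the Skorokhod space $D[0,T]$. It is the same under $\mathbb P$ and $\mathbb P_0$.

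\begin{definition}\label{fd}
The filter is finite-dimensional at time $T$ if, for some $N$, there are a continuous map $S:\mathcal W_T\to\R^N$ and a vaguely continuous map $\Phi$ from $S(\mathcal W_T)$ to the nonzero positive Radon measures on $O$, such that $\pi_T\propto\Phi(S(\xi))$ almost surely.
\end{definition}

Some regularity has to be required, since a path can be coded measurably by one real number. Continuity in the path is the usual requirement of robustness (Clark 1978). The maps $S$ and $\Phi$ may depend on $T$ and on the prior. As in the introduction, write
\begin{equation}\label{U}
U=\half\big(\Delta F+|\nabla F|^2\big)+\psi_0(h).
\end{equation}

\begin{theorem}\label{main}
Under the assumptions of this section, the following are equivalent.
\begin{enumerate}
\item[(i)] The filter is finite-dimensional for some $T>0$ and some prior with compact support in $O$.
\item[(ii)] It is finite-dimensional for every $T>0$ and every such prior.
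\item[(iii)] One of the following holds.

{\rm (A)} $O=\R^d$, and there is a subspace $V$ such that, writing $y=(v,w)\in V\oplus V^\perp$,
\[
h(y)=x_0-\ell\cdot v-\half v\cdot\kappa v,\qquad
U(y)=\beta\cdot v+\half v\cdot\alpha v+U_1(w),
\]
for a constant $x_0$, vectors $\ell,\beta$, symmetric matrices $\kappa,\alpha$ and a smooth function $U_1$.

{\rm (B)} After a translation and possibly a reflection, $O=(0,\infty)$ and
\[
h(y)=x_0-\half\kappa y^2,\qquad
U(y)=\half\alpha y^2+\frac{\gamma}{2y^2}+\mathrm{const}.
\]
\end{enumerate}
For each $d\ge1$, a noise type admits a $d$-dimensional model with these properties if and only if, up to sign and the addition of a drift, it is a Brownian motion or a subordinator. The sensor has degree one in the first case and degree two in the second.
\end{theorem}

We begin with the consequences of (iii). The filtering problem is unchanged if $(\xi,h)$ is replaced by $(-\xi,-h)$. It is also unchanged if $\xi_t$ is replaced by $\xi_t-ct$, which replaces $U$ by $U-ch$. Both operations preserve (A) and (B).

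\begin{proposition}\label{noise}
Suppose that {\rm (A)} or {\rm (B)} holds. After the two operations just described, either the noise is a driftless Brownian motion and $\kappa=0$, or it is a driftless subordinator and $\kappa$ is nonzero and positive semidefinite. Moreover $\alpha$ is then positive semidefinite, and $\gamma\ge-\frac14$ in case {\rm (B)}.
\end{proposition}

\begin{proof}
For $\phi\in C_c^\infty(O)$, integration by parts gives
\begin{equation}\label{positive}
\int\Big(\half|\nabla\phi|^2+(U-\psi_0(h))\phi^2\Big)\rd y
=\half\int|\nabla(\re^{-F}\phi)|^2\re^{2F}\rd y\ge0.
\end{equation}
Consider unit balls centred at $se$, where $s\to\infty$ and $e$ is a unit vector of $V$ (in case (B), $e=1$). On these balls $U=O(s^2)$. Applying (\ref{positive}) to translates of one function, we see that $U-\psi_0(h)$ cannot tend to $-\infty$ uniformly on them.

If the noise has jumps of a given sign, then $\psi_0$ grows at least exponentially in that direction. When $\kappa=0$, the sensor tends linearly to $+\infty$ along one ray and to $-\infty$ along another. Hence $\nu=0$.

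When $\kappa\ne0$, choose the sign so that $\kappa$ has a positive eigenvalue. Then $h$ tends quadratically to $-\infty$ along a ray. The limit of $\psi_0(x)/|x|$ as $x\to-\infty$ exists by convexity, and must therefore be finite. Monotone convergence in (\ref{LK}) gives $q=0$, $\nu(-\infty,0)=0$ and $\int_0^1z\,\nu(\rd z)<\infty$. So the noise is a subordinator plus a drift, and it has positive jumps. A negative eigenvalue of $\kappa$ would make $h$ tend to $+\infty$ along a ray, which is now excluded.

Remove the drift. In the Brownian case $\psi_0\ge0$. In the subordinator case $\psi_0$ is increasing and is $o(|x|)$ at $-\infty$. In both cases $\psi_0(h)\ge-o(s^2)$ on the balls, so $\alpha$ has no negative eigenvalue.

In case (B), $\psi_0(h)$ is bounded below near $y=0$. Shrinking the support of $\phi$ towards zero by scaling in (\ref{positive}) gives $\int(\phi'^2+\gamma y^{-2}\phi^2)\,\rd y\ge0$ for all $\phi\in C_c^\infty(0,\infty)$. Since the constant in Hardy's inequality is sharp, $\gamma\ge-\frac14$.
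\end{proof}

We adopt this normalisation. In case (B) we put $v=y$ and $\ell=\beta=0$. Let $\Lambda_t=\alpha t+\kappa\xi_t$ and $\Theta_t=\beta t+\ell\xi_t$, and consider the system
\begin{equation}\label{riccati}
\begin{gathered}
\rd R=\rd\Lambda-R^2\,\rd t,\qquad \rd r=\rd\Theta-Rr\,\rd t,\\
\dot M=RM,\qquad \dot\mu=R\mu+r,\qquad \dot C=RC+CR+I,
\end{gathered}
\end{equation}
with $M_0=I$ and the other initial values zero. The increments of $\Lambda$ are positive semidefinite. Variation of constants expresses $R_t$ in the form $\int_0^t\Psi_{ts}\,\rd\Lambda_s\Psi_{ts}^{\mathsf T}$, so $0\le R_t\le\Lambda_t$. The system therefore has a global solution, and $C_t$ is positive definite for $t>0$.

In case (A), let $k(C;x,\cdot)$ be the normal density on $V$ with mean $x$ and covariance $C$. Let $K_t$ be the Feynman--Kac kernel of $\half\Delta-U_1$ on $V^\perp$, which does not involve the observations. In case (B), omit $K_t$ and put
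\[
k(C;x,y)=\frac{\sqrt{xy}}{C}\exp\Big(-\frac{x^2+y^2}{2C}\Big)I_\eta\Big(\frac{xy}{C}\Big),
\qquad \eta=\sqrt{\gamma+\tfrac14},
\]
where $I_\eta$ is the modified Bessel function.

\begin{proposition}\label{filter}
If {\rm (A)} or {\rm (B)} holds, then for every prior and every $t>0$ the optimal filter is
\begin{equation}\label{formula}
\pi_t(\rd y)\propto \re^{F(y)-\frac12v\cdot R_tv-r_t\cdot v}
\int_O k(C_t;M_tv_0+\mu_t,v)\,\rd v\,K_t(w_0,\rd w)\,\re^{-F(y_0)}\pi(\rd y_0),
\end{equation}
the integral being over $y_0=(v_0,w_0)$. Moreover, statement {\rm (ii)} of Theorem~\ref{main} holds.
\end{proposition}

\begin{proof}
Fix the observed path. Let $Y$ be a Brownian motion, with exit time $\zeta$ from $O$. Since $Z$ does not explode, the Girsanov theorem and It\^o's formula give
\begin{equation}\label{gauge}
\sigma^\xi_t(\phi)=\int\pi(\rd y_0)\,\re^{-F(y_0)}\,
\E_{y_0}\Big[(\phi\,\re^F)(Y_t)\,\re^{\int_0^th(Y)\rd\xi-\int_0^tU(Y)\rd s};\ t<\zeta\Big].
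\end{equation}
In case (A) the $V^\perp$-component is independent of the $V$-component and contributes $K_t$. We now write $Y$ for the $V$-component. In case (B), the same Girsanov formula with $(\eta+\half)\ln y$ in place of $F$ removes the term $\gamma/2y^2$ and the killing. It turns $Y$ into a Bessel process of index $\eta$, and introduces the factor $(y_0/Y_t)^{\eta+1/2}$.

In both cases the remaining weight, up to a factor independent of $Y$, is
\[
L_t=\exp\Big(-\half\int_0^tY\cdot\rd\Lambda\,Y-\int_0^tY\cdot\rd\Theta\Big).
\]
Let $W$ be the Brownian motion driving $Y$, and let $\mathcal E$ be the stochastic exponential of $\int(RY+r)\cdot\rd W$. It\^o's formula for $\half Y\cdot RY+r\cdot Y$, together with (\ref{riccati}), gives
\[
L_t=\mathcal E_t\exp\Big(-\half Y_t\cdot R_tY_t-r_t\cdot Y_t
+\half\int_0^t(\delta\operatorname{tr}R+|r|^2)\,\rd s\Big),
\]
where $\delta=1$ in case (A) and $\delta=2\eta+2$ in case (B). The last integral does not depend on $Y$.

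Weighting by $\mathcal E$ adds the drift $RY+r$. In case (A) the new equation is linear, and its solution at time $t$ is normal with mean $M_tv_0+\mu_t$ and covariance $C_t$. In case (B) its solution is $M_t\widehat Y(\int_0^tM_s^{-2}\rd s)$, with $\widehat Y$ a Bessel process of index $\eta$. Neither solution leaves its state space, so $\mathcal E$ is a martingale. This proves (\ref{formula}) in case (A).

In case (B) we have $C_t=M_t^2\int_0^tM_s^{-2}\rd s$. By scaling, $Y_t$ then has the Bessel density $(y/x)^{\eta+1/2}k(C_t;x,y)$ with $x=M_ty_0$. Multiplying by $(y_0/y)^{\eta+1/2}$ gives (\ref{formula}).

For (ii), take $S=(R_T,r_T,M_T,\mu_T,C_T)$. This is defined on all of $\mathcal W_T$, since for a subordinator every path in the support is nondecreasing. Skorokhod convergence implies bounded convergence almost everywhere, and convergence at $T$. Gronwall's lemma, applied first to $R-\Lambda$ and $r-\Theta$, then shows that $S$ is continuous.

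Let $\Phi$ be the right side of (\ref{formula}), with $\pi$ compactly supported. The factor multiplying $\rd v\,K_T(w_0,\rd w)\pi(\rd y_0)$ is positive and jointly continuous in $(S,y_0,y)$. Since $\sigma_T^\xi$ is almost surely finite, $\int K_T(w_0,\cdot)\pi(\rd y_0)$ is finite on compact sets. Dominated convergence shows that $\Phi$ is vaguely continuous.
\end{proof}

\begin{proposition}\label{exist}
For Brownian noise, and for every subordinator noise, there is for each $d$ a model satisfying {\rm (A)} whose state has a stationary probability law.
\end{proposition}

\begin{proof}
For Brownian noise take $F=-\half|y|^2$ and $h$ linear. For a subordinator choose $x_0\in A^\circ$ and positive definite matrices $\kappa,\alpha$, and put $h=x_0-\half y\cdot\kappa y$. Since $\psi_0(h)\le\psi_0(x_0)$, the potential of the operator
\begin{equation}\label{schrodinger}
-\half\Delta+\half y\cdot\alpha y-\psi_0(h(y))
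\end{equation}
tends to infinity. So the operator has a smooth, strictly positive ground state $G$ with $\int G^2\rd y=1$. Take $F=\ln G$. Then $\Delta F+|\nabla F|^2=\Delta G/G$, and hence $U=\half y\cdot\alpha y+\mathrm{const}$. A gradient diffusion on $\R^d$ with finite symmetrising measure is recurrent. Thus $Z$ does not explode, and it has stationary density $G^2$.
\end{proof}

It remains to prove that (i) implies (iii).

\section{Properties of finite-dimensional filters}\label{sec3}

In this section we assume (i), and fix $T,\pi,N,S,\Phi$ accordingly. We shall evaluate the filter on piecewise linear paths, where it depends analytically on the lengths of the pieces. Finite dimensionality bounds the rank of this dependence, and the bound forces algebraic relations between $h$ and $U$.

A \emph{schedule} consists of slopes $c_0,c_1,\dots$ and jumps $z_1,z_2,\dots$, such that each $\psi_0(x)-c_nx$ is bounded below on $A^\circ$ and one of the following holds.
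\begin{enumerate}
\item[(a)] All $z_n$ vanish, and the $c_n$ alternate between two distinct values.
\item[(b)] All $c_n$ equal one number $c$, and the $z_n$ are nonzero and of one sign. For each $n$ there are positive constants $a_n,b_n$ with $\re^{z_nx}\le a_n+b_n(\psi_0(x)-cx)$ on $A^\circ$.
\end{enumerate}
For $\tau=(\tau_0,\dots,\tau_n)\in(0,\infty)^{n+1}$, put $|\tau|=\sum\tau_i$. Let $\omega^\tau$ be the path on $[0,|\tau|]$ that starts at zero, has slope $c_0$ for a time $\tau_0$, jumps by $z_1$, has slope $c_1$ for a time $\tau_1$, and so on. Put
\[
H=\half\Delta-U,\qquad H_n=H+c_nh,\qquad J_n=\re^{z_nh}.
\]
The identity (\ref{positive}) holds for every model, so $-H_n$ is bounded below on $C_c^\infty(O)$. We use its Friedrichs extension in $L^2(O,\rd y)$, and write $\mathcal V_n$ for the form domain. The dual $\mathcal V_n^*$ is a space of distributions. By the spectral theorem, for $s>0$ the operator $\re^{sH_n}$ maps $\mathcal V_n^*$ injectively into the domain of every power of $H_n$, and depends analytically on $s$. Multiplication by $J_n$ is bounded from $\mathcal V_{n-1}$ to $\mathcal V_n^*$. This is trivial in case (a). In case (b) it holds because the form norm dominates $\int J_n\phi^2\,\rd y$.

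\begin{proposition}\label{repr}
For any schedule, $\sigma^{\omega^\tau}_{|\tau|}(\rd y)=\re^{F(y)}u_n(\tau)(y)\,\rd y$, where
\begin{equation}\label{word}
u_n(\tau_0,\dots,\tau_n)=\re^{\tau_nH_n}J_n\,u_{n-1}(\tau_0,\dots,\tau_{n-1}),
\qquad u_0(s+s')=\re^{s'H_0}u_0(s).
\end{equation}
The map $u_n$ is real analytic with values in the domain of each power of $H_n$. The function $u_n(\tau)(y)$ is smooth in $(\tau,y)$, and is positive for almost every $y$.
\end{proposition}

\begin{proof}
The diffusion $Z$ is symmetric with respect to $\re^{2F}\rd y$. Its Feynman--Kac semigroup with potential $\psi_0(h)-c_nh$ is the semigroup of the closure of the corresponding form on $C_c^\infty(O)$ (Fukushima \emph{et al.}\ 2011, Section~6.1). Multiplication by $\re^F$ carries it unitarily to $\re^{sH_n}$.

Let $p_s$ be the transition density of $Z$ with respect to $\re^{2F}\rd y$. It is positive and continuous. The squared $L^2$ norm of $p_s(y_0,\cdot)$ is $p_{2s}(y_0,y_0)$, which is bounded on the support of $\pi$. Since the potential is bounded below, $u_0(s)\in L^2$ for every $s>0$.

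The Markov property now gives (\ref{word}). To justify the unbounded factor, replace $J_n$ by $\min(J_n,j)$ and let $j\to\infty$. The measures converge monotonically, and $\min(J_n,j)u_{n-1}\to J_nu_{n-1}$ in $\mathcal V_n^*$. Analyticity follows from (\ref{word}), and smoothness from elliptic regularity. Positivity holds because the measure is equivalent to the law of $Z_{|\tau|}$.
\end{proof}

The paths $\omega^\tau$ usually form a null set, so we have to show that the identity of Definition~\ref{fd} applies to them. Call $\omega$ \emph{faithful} if $\omega\in\mathcal W_T$ and $\sigma_T^\omega$ is a positive multiple of $\Phi(S(\omega))$. Almost every path is faithful. Suppose that faithful paths $\omega_j$ converge to $\omega$, that $\sigma_T^\omega$ is a Radon measure, and that $\sigma_T^{\omega_j}\to\sigma_T^\omega$ vaguely. Then $\omega$ is faithful, because the relations $\sigma(\phi)\Phi(\chi)=\sigma(\chi)\Phi(\phi)$, for $\phi,\chi\in C_c(O)$, pass to the limit.

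\begin{proposition}\label{faithful}
There is a schedule for which every $\omega^\tau$ with $|\tau|=T$ is faithful.
\end{proposition}

\begin{proof}
Suppose first that $q=0$ and $\nu$ is finite, so that $\psi_0(x)=cx+\int(\re^{xz}-1)\nu(\rd z)$. By symmetry we may assume that $\nu(0,\infty)>0$. Draw $z_1,z_2,\dots$ independently from the normalised restriction of $\nu$ to $(0,\infty)$. Almost surely $\nu[z_n,\infty)>0$ for all $n$, and then
\[
\re^{z_nx}\le1+\frac{\psi_0(x)-cx+\nu(\R)}{\nu[z_n,\infty)}.
\]
So we have a schedule of type (b). By Fubini's theorem we can fix the sequence so that, for each $n$, the path $\omega^\tau$ is faithful for almost all $\tau$ with $|\tau|=T$. Proposition~\ref{repr} gives vague continuity in $\tau$, which extends this to all such $\tau$.

Now suppose that $q>0$ or $\nu$ is infinite. Write $\nu=\nu'+\nu''$ as follows. On a half-line where $\nu$ is infinite, $\nu'$ is the restriction of $\nu$ to jumps smaller in modulus than some cut-off. On a half-line where $\nu$ is finite, $\nu'=0$. Thus $\nu''$ is finite. The noise is the sum of a drift $ct$, a Brownian motion $\sqrt q\,W$, the compensated jumps of $\nu'$, and the uncompensated jumps of $\nu''$. Hence
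\begin{equation}\label{lower}
\psi_0(x)\ge cx+\half qx^2+\Upsilon(x)-\nu''(\R),\qquad
\Upsilon(x)=\int(\re^{xz}-1-xz)\,\nu'(\rd z)\ge0.
\end{equation}
If $q>0$, take the slopes $c$ and $c+1$. If $q=0$, moving the cut-off on one half-line gives two splittings with different values of $c$, and we take these values as slopes. By (\ref{lower}) this is a schedule of type (a).

Fix $\omega=\omega^\tau$. For $j\ge2$ we define a law $\mathbb Q_j$ on paths by three modifications of the noise. When $q=0$, we use on each piece of $\omega$ the splitting that belongs to its slope.

First, suppress the jumps of $\nu''$. Secondly, on each half-line where $\nu'$ is infinite, remove its jumps of modulus greater than $1/j$. In exchange, raise the intensity by a constant factor on a set $\{\epsilon<|z|\le1/j\}$ of positive mass in that half-line, so that the added and removed measures have the same first moment. This leaves the drift unchanged. The resulting measure $\nu_j$ satisfies
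\[
\int z^2\nu_j(\rd z)\le\int\min(z^2,|z|/j)\,\nu'(\rd z)\longrightarrow0.
\]
Define $\Upsilon_j$ from $\nu_j$ as in (\ref{lower}). Then $\Upsilon_j\to0$ locally uniformly. Also $\Upsilon_j\le\Upsilon$, because $(\re^{xz}-1-xz)/|z|$ is nondecreasing in $|z|$ on each half-line.

Thirdly, if $q>0$, choose a grid of mesh at most $1/j$ containing the corners of $\omega$. Let $W^j$ be the polygonal interpolation of $W$ on this grid, and replace $ct+\sqrt q\,W$ by $\omega+\sqrt q\,(W-(1-j^{-1})W^j)$.

We have changed only a finite part of the jump intensity, by a bounded factor, and the nondegenerate Gaussian law of finitely many increments. So $\mathbb Q_j$ is absolutely continuous with respect to the law of the noise, and is carried by faithful paths. By Doob's inequality, $\xi\to\omega$ uniformly in $\mathbb Q_j$-probability.

Let $x:[0,T]\to A^\circ$ be continuous. Write $\|\cdot\|$ for the norm of $L^2[0,T]$ and, when $q>0$, write $\Pi_j$ for averaging over the grid intervals. Under $\mathbb Q_j$ the variable $\int x\,\rd\xi$ has mean $\int x\,\rd\omega$ and variance tending to zero. Moreover
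\[
\ln\E^{\mathbb Q_j}\re^{\int x\,\rd\xi-\int\psi_0(x)\rd s}
=\int x\,\rd\omega+\half q\big(\|x\|^2-(1-j^{-2})\|\Pi_jx\|^2\big)
+\int(\Upsilon_j-\psi_0)(x)\,\rd s.
\]
This tends to $\int x\,\rd\omega-\int\psi_0(x)\,\rd s$. By (\ref{lower}) it is at most a constant when $q=0$. When $q>0$ it is at most
\[
T\nu''(\R)+\int(\dot\omega-c)\,\Pi_jx\,\rd s-\tfrac38q\|\Pi_jx\|^2.
\]
In either case it is bounded above uniformly in $x$ and $j$.

By Scheff\'e's lemma, $\E^{\mathbb Q_j}|\rho_T^\xi-\rho_T^\omega|\to0$ for each path of the message, and this quantity is uniformly bounded. Integrating over $Z$, we find that $\sigma_T^\xi\to\sigma_T^\omega$ in total variation, in $\mathbb Q_j$-probability. We can therefore select faithful paths $\omega_j\to\omega$ with $\sigma_T^{\omega_j}\to\sigma_T^\omega$.
\end{proof}

Fix such a schedule. Let $\mathfrak g$ be the Lie algebra of differential operators on $O$ generated by $H$, $h$ and $1$. Let $E$ be the space of functions that belong to $\mathfrak g$ as multiplication operators. It is closed under
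\[
\Gamma(\phi,\chi)=\nabla\phi\cdot\nabla\chi=[[H,\phi],\chi].
\]

\begin{proposition}\label{tangent}
There are $n$ and $\tau$ such that $u=u_n(\tau)$ satisfies
\begin{equation}\label{orbit}
\mathfrak g u\subset\mathcal T+\R u+\R hu,
\end{equation}
where $\mathcal T$ is the span of the derivatives $\partial u_n/\partial\tau_i$ at $\tau$. In particular, $E$ is finite-dimensional.
\end{proposition}

\begin{proof}
We first show that every $u_n$ has rank at most $N+2$ everywhere. Suppose the rank is at least $N+3$ at some point. By analyticity this also happens at a point with $|\tau|<T$. Increasing $\tau_n$ applies an injective operator to all the derivatives, so it happens at a point with $|\tau|=T$. Restricting to this hyperplane lowers the rank by at most one, and so does dividing $u_n$ by its norm. Hence there is an $(N+1)$-dimensional cube in the hyperplane on which no two values of $u_n$ are proportional. By Proposition~\ref{faithful}, $\tau\mapsto S(\omega^\tau)$ is a continuous injection of this cube into $\R^N$. This contradicts invariance of domain.

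Let $r_*$ be the largest rank attained by any $u_n$. Choose $n$ and a nonempty open set $\Xi$ on which $u=u_n$ has rank $r_*$, and write $\mathcal T(\tau)$ for the span of its derivatives.

For $s>0$ the injective operator $\re^{sH_{n+1}}J_{n+1}$ carries the derivatives of $u$ to the corresponding derivatives of $u_{n+1}(\tau,s)$. By maximality, the image of $\mathcal T(\tau)$ also contains $\partial_su_{n+1}$. Thus
\[
H_{n+1}\re^{sH_{n+1}}J_{n+1}u=\re^{sH_{n+1}}J_{n+1}g
\]
for some $g\in\mathcal T(\tau)$. By injectivity the same $g$ serves for all smaller $s$. Letting $s\downarrow0$ in the sense of distributions, we obtain
\begin{equation}\label{once}
J_{n+1}^{-1}H_{n+1}J_{n+1}\,u\in\mathcal T(\tau),\qquad\tau\in\Xi,
\end{equation}
where $H_{n+1}$ now acts as a differential operator. Since $u_{n+1}$ also has rank $r_*$, the same argument gives
\[
J_{n+2}^{-1}H_{n+2}J_{n+2}\,u_{n+1}(\tau,s)\in\re^{sH_{n+1}}J_{n+1}\mathcal T(\tau).
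\]
As $s\downarrow0$, a basis of the right side converges to a basis of $J_{n+1}\mathcal T(\tau)$. Linear dependence is preserved in the limit, so
\begin{equation}\label{twice}
(J_{n+1}J_{n+2})^{-1}H_{n+2}\,J_{n+1}J_{n+2}\,u\in\mathcal T(\tau).
\end{equation}
We also have $H_nu=\partial u/\partial\tau_n\in\mathcal T(\tau)$.

Let $\mathfrak t$ be the space of differential operators $L$ on $O$, with smooth coefficients, such that $Lu(\tau)\in\mathcal T(\tau)$ for all $\tau\in\Xi$. The rank is constant, so locally $Lu=\mathcal Xu$ for a smooth vector field $\mathcal X$ in the variables $\tau$. If also $L'u=\mathcal X'u$, then $[L,L']u=[\mathcal X',\mathcal X]u$. Hence $\mathfrak t$ is a Lie algebra.

For a schedule of type (a), $\mathfrak t$ contains $H+c_0h$ and $H+c_1h$, and therefore $H$ and $h$. For type (b), by (\ref{once}) and (\ref{twice}) it contains
\[
\re^{-zh}(H+ch)\,\re^{zh}=H+ch+z[H,h]+\half z^2|\nabla h|^2
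\]
for the three distinct values $z=0$, $z_{n+1}$ and $z_{n+1}+z_{n+2}$. So it contains $H+ch$, $[H,h]$ and $|\nabla h|^2$. The Lie algebra generated by these three operators is stable under commutation with $h$. In both cases, then, $\mathfrak g\subset\mathfrak t+\R+\R h$, which gives (\ref{orbit}). Finally, $\phi\mapsto\phi u$ is injective on $E$, because $u>0$ almost everywhere.
\end{proof}

Ocone (1981) showed that the functions in a finite-dimensional estimation algebra have degree at most two. Here we know only that $E$ is finite-dimensional, so we need a version that uses no more than this.

\begin{proposition}\label{quad}
Let $E$ be any finite-dimensional space of smooth real functions on $\R^d$ that contains the constants and is closed under $\Gamma$. After a translation, there are an orthogonal projection $P$ and a subspace $V_0\subset\ker P$ with the following properties. The space $E$ contains $|Py|^2$, and it contains $l\cdot y$ for all $l\in V_0$. Every element of $E$ is a polynomial of degree at most two in $Py$, plus a function $l\cdot y$ with $l\in V_0$.
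\end{proposition}

\begin{proof}
\emph{Step 1: Hessians are bounded.} For $\chi\in E$, the Hamilton--Jacobi equation $\dot\chi_t=-\half\Gamma(\chi_t,\chi_t)$, with $\chi_0=\chi$, is an ordinary differential equation in $E$. It has a solution on an open interval containing zero. The gradient $\nabla\chi_t$ is constant along solutions of $\dot y=\nabla\chi_t(y)$, so the flow of this equation is $y\mapsto y+t\nabla\chi(y)$. A flow has invertible derivative. Therefore
\begin{equation}\label{focal}
I+t\nabla^2\chi(y)\ \text{ is invertible for all $y$ and all $t$ in the interval.}
\end{equation}
In particular $\nabla^2\chi$ is bounded.

\emph{Step 2: if $E\ne\R$, then $E$ contains a polynomial of degree one or two.} Every nonzero finite-dimensional real algebra, associative or not, has a nonzero element whose square is zero or itself (Kaplan \& Yorke 1979). Apply this to $E/\R$ with the product $\half\Gamma$. After adding a constant, we obtain a non-constant $g\in E$ such that either $|\nabla g|$ is constant or $\half|\nabla g|^2=g$.

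In the first case the solution of Step 1 exists for all $t$, so $\nabla^2g=0$ by (\ref{focal}). In the second case the solution is $g/(1+t)$ for $t>-1$. So $g$ is convex by (\ref{focal}), and $\nabla g(y+t\nabla g(y))=(1+t)\nabla g(y)$. Letting $t\downarrow-1$ shows that $y\mapsto y-\nabla g(y)$ is a smooth retraction onto $\Sigma=\{g=0\}$. The image of a smooth retraction is a submanifold without boundary. As $\Sigma$ is also closed and convex, it is an affine subspace. The function $\sqrt{2g}$ is $1$-Lipschitz, so
\[
\sqrt{2g}\le\operatorname{dist}(\cdot,\Sigma)\le|\nabla g|=\sqrt{2g}.
\]
Hence $g$ is quadratic.

It follows that every bounded element of $E$ is constant. Indeed, by Step 1 such elements have bounded gradients, so they form a space closed under $\Gamma$, to which Step 2 applies.

\emph{Step 3: the quadratic elements.} Let $E_2$ consist of the polynomials of degree at most two in $E$. Their Hessians form a linear space closed under symmetrised products. Let $P$ project onto the sum of the ranges of these Hessians. It is a polynomial without constant term in the sum of the squares of a basis, so $P=\nabla^2\phi$ for some $\phi\in E_2$. Then $\Gamma(\phi,\phi)=|P(y+b)|^2+\mathrm{const}$ for some $b$. After a translation, $|Py|^2\in E$.

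The operator $D=Py\cdot\nabla$ therefore acts on $E$. An element of $E_2$ is the sum of a quadratic form in $Py$, a linear form in $Py$, and an affine function of $(I-P)y$. These are eigenvectors of $D$ with eigenvalues $2$, $1$ and $0$, so each belongs to $E_2$. Put
\[
V_0=\{l\in\ker P:\ l\cdot y\in E\},\qquad V=\operatorname{ran}P\oplus V_0.
\]
The elements of $E_2$ have the asserted form, and depend only on the $V$-component of $y=(v,w)$.

\emph{Step 4: $E=E_2$.} For $l\in V_0$ the derivative $\partial_l$ acts on $E$. A complex eigenfunction $\chi$ with eigenvalue $\lambda\ne0$ would equal $\lambda^{-2}\partial_l^2\chi$. It would be bounded, hence constant, which is impossible. So $\partial_l$ is nilpotent on $E$, and each $\chi\in E$ is polynomial in the direction $l$.

Each $\chi\in E$ is also polynomial in $Py$. To see this, subtract its Taylor polynomial in $Py$ of degree less than $j$, and evaluate the remainder at $\re^sPy+(I-P)y$. The result is $O(\re^{js})$ as $s\to-\infty$. It is also an exponential polynomial in $s$, whose exponents are eigenvalues of $D$ on $E$ or integers less than $j$. It must vanish once $j$ exceeds the real parts of those eigenvalues.

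A bounded polynomial is constant, so by Step 1 the Hessian of $\chi$ is constant along $V$. Equivalently, $\partial_l\chi$ is affine for every $l\in V$. Thus $D\chi$, and $\partial_l\chi$ for $l\in V_0$, lie in $E_2$ and do not depend on $w$. It follows that $\chi=\chi_1(v)+\chi_2(w)$ with $\deg\chi_1\le2$. The functions $\chi_2$, with the constants, form a finite-dimensional space on $V^\perp$ closed under $\Gamma$. If they were not all constant, Step 2 would give an element of $E_2$ that depends on $w$. This contradicts Step 3.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{main}]
We deduce (iii) from Proposition~\ref{tangent}.

\emph{The case $O=\R^d$.} By Proposition~\ref{quad}, the sensor $h\in E$ has the form required in (A), with $V=\operatorname{ran}P\oplus V_0$. The operator $D$ belongs to $\mathfrak g$, since it differs from $[H,\half|Py|^2]$ by a constant. Writing $\Delta_P$ for the Laplacian along the range of $P$, we have
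\[
[H,D]=\Delta_P+(DU),\qquad [[H,D],D]=2\Delta_P-(D^2U).
\]
Hence $(D+2)DU\in E$. The operator $D+2$ is injective on smooth functions, because a nonzero solution of $Dg=-2g$ blows up as $Py\to0$ along a ray. It is therefore bijective on $E$, and so $DU\in E$.

Since $DU$ vanishes on $\ker P$, it is a polynomial in $Py$ of degree at most two with no constant term. Integrating along the dilations of $Py$ shows that the same is true of $U(y)-U((I-P)y)$. For $l\in V_0$, the function $\partial_lU=[H,[H,l\cdot y]]$ lies in $E$, and by the last sentence it does not depend on $Py$. So it is an affine function of the $V_0$-component. Thus $U$ is a polynomial of degree at most two in $v$ plus a function of $w$, which is (A).

\emph{The case of an interval $O\ne\R$.} We first show that $E$ again consists of polynomials of degree at most two. Let $\phi\in E$ and $n=\dim E$. The $n$-fold commutator of $H$ with $\phi$ is $\phi^{(n)}\partial^n$ plus terms of lower order. Commuting this $n-j$ times with $\phi$ and $j$ times with $\phi'^2$ gives
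\[
\phi^{(n)}(\phi')^n(\phi'')^j\in E,\qquad 0\le j\le n.
\]
These $n+1$ functions are linearly dependent. If $\phi'''\not\equiv0$, choose a subinterval on which $\phi'\phi'''\ne0$. There $\phi''$ is strictly monotone, so the dependence forces $\phi^{(n)}=0$. On this subinterval $\phi$ is thus a polynomial of degree at least three. Iterating $\phi\mapsto\phi'^2$ gives unbounded degrees, a contradiction.

Next we claim that there is no finite endpoint $e$ of $O$ to which $U$ extends smoothly and at which some $\phi\in E$ has $\phi'(e)\ne0$. At such a regular endpoint the Friedrichs extension imposes the Dirichlet condition. So every function on the right of (\ref{orbit}) vanishes at $e$. This applies to $u$ and to $[H,\phi]u=\phi'u'+\half\phi''u$, and gives $u(y)=o(|y-e|)$. On the other hand, $u$ is obtained by applying one of the semigroups in (\ref{word}) to an almost everywhere positive function. By the Feynman--Kac formula, $u$ dominates a positive solution of the Dirichlet heat equation on a short interval ending at $e$. Hence $u(y)\ge\epsilon|y-e|$ near $e$ for some $\epsilon>0$. This proves the claim.

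If $y\in E$, then $U'=[H,[H,y]]\in E$, so $U$ is a polynomial. This contradicts the claim. Hence $E$ contains no polynomial of degree one, and after a translation $E$ is spanned by $1$ and $y^2$. In particular $h=x_0-\half\kappa y^2$. Now $[H,y\partial]-2H=yU'+2U$ lies in $E$. Solving this equation gives $U=\half\alpha y^2+\gamma/2y^2+\mathrm{const}$. By the claim, zero is the only possible finite endpoint, and (B) follows.

Thus (i) implies (iii). Proposition~\ref{filter} shows that (iii) implies (ii), which implies (i). The assertions about noise types follow from Propositions~\ref{noise} and~\ref{exist}.
\end{proof}

\section{Examples of exact filters}\label{sec4}

We now go through the noise types of Brody \emph{et al.}\ (2013). Statements of non-existence refer to Definition~\ref{fd} and to compactly supported priors.

\medskip\noindent\textbf{Example 1: Brownian information.}
Here $\psi_0(x)=\half x^2$, so $2U=\Delta F+|\nabla F|^2+h^2$. The sensor must be affine, and (A) is the condition of Bene\v s with an unobserved factor allowed. Theorem~\ref{main} shows that no further models arise from choosing a special prior or a special time.

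\medskip\noindent\textbf{Example 2: Poisson information.}
Let $\psi_0(x)=m(\re^x-1)$, $O=\R$ and $h=-\half\kappa y^2$ with $\kappa>0$. The agent sees counts at the rate $m\exp(-\half\kappa Z_t^2)$, as from a neuron with a Gaussian tuning curve. For $\alpha>0$ let $G$ be the ground state of
\[
-\half\partial^2+\half\alpha y^2-m\,\re^{-\kappa y^2/2},
\]
and let $Z$ have drift $G'/G$. For a known starting point $y_0$, put $1/s=R+1/C$ and $\hat y=sMy_0/C$. Then (\ref{formula}) becomes
\begin{equation}\label{two}
\pi_t(\rd y)\propto G(y)\exp\Big(-\frac{(y-\hat y_t)^2}{2s_t}\Big)\rd y .
\end{equation}
By (\ref{riccati}), the pair $(\hat y,s)$ starts at $(y_0,0)$, and between counts it satisfies
\[
\frac{\rd\hat y}{\rd t}=-\alpha s\hat y,\qquad \frac{\rd s}{\rd t}=1-\alpha s^2.
\]
At a count, both numbers are divided by $1+\kappa s_{t-}$. Two numbers thus describe the filter, however many counts have arrived.

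The choice of drift matters. For an Ornstein--Uhlenbeck state with the same tuning curve, $U$ is not a polynomial, and the filter is not finite-dimensional.

\medskip\noindent\textbf{Example 3: Gamma and negative binomial information.}
Take $\psi_0(x)=-m\ln(1-x)$, or $\psi_0(x)=m\ln\frac{1-\vartheta}{1-\vartheta\re^x}$ with $0<\vartheta<1$. Let $h=-\half\kappa y^2$, and let $Z$ have drift $G'/G$, where $G$ is the ground state of (\ref{schrodinger}). Then (\ref{two}) holds again, and for $t>0$
\begin{equation}\label{recursion}
\rd(1/s)=(\alpha-s^{-2})\,\rd t+\kappa\,\rd\xi,\qquad
\rd(\hat y/s)=-\hat y\,s^{-2}\,\rd t.
\end{equation}
This recursion is the same for every driftless subordinator. The noise type enters the filter only through $G$.

\medskip\noindent\textbf{Example 4: Inverse Gaussian information.}
For $\psi_0(x)=a(b-\sqrt{b^2-2x})$ there is a model of type (B) in elementary functions. On $O=(0,\infty)$ take $h=\half(b^2-y^2)$, so that $\psi_0(h)=a(b-y)$. Put $\lambda=(a/2)^{1/3}$ and $\re^F=y(1+\lambda y)\exp(-\lambda y-\lambda^2y^2)$. The state satisfies
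\[
\rd Z_t=\Big(\frac1{Z_t}+\frac{\lambda}{1+\lambda Z_t}-\lambda-2\lambda^2Z_t\Big)\rd t+\rd B_t.
\]
It never reaches zero and is positive recurrent. Differentiation gives $F''+F'^2=-9\lambda^2+4\lambda^3y+4\lambda^4y^2$, so $U=2\lambda^4y^2+\mathrm{const}$. Thus $\kappa=1$, $\alpha=4\lambda^4$ and $\eta=\half$. For a known starting point the filter is
\[
\pi_t(\rd y)\propto y(1+\lambda y)\exp\Big(-\lambda y-\lambda^2y^2-\frac{y^2}{2s_t}\Big)
\sinh\Big(\frac{\hat y_ty}{s_t}\Big)\rd y,
\]
with $(\hat y,s)$ defined as in Example 2 and evolving by (\ref{recursion}).

\medskip\noindent\textbf{Example 5: Variance gamma and normal inverse Gaussian information.}
These noises have jumps of both signs. By Theorem~\ref{main}, no message of the kind introduced in Section~\ref{sec2} has a finite-dimensional filter in either of them. The same is true of any noise whose jumps have infinite variation. It is also true of the sum of a Brownian motion and an independent Poisson process, although each summand admits exact filters.

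\medskip
So the exactness of (\ref{static}), which all noise types share when the message is constant, extends to the diffusing messages considered here only for Brownian motion and subordinators, up to sign and drift. Our proof of necessity uses the reversibility of the state and the continuity required in Definition~\ref{fd}. It does not settle the case of non-gradient drifts in dimension two or more, of vector-valued noise, or of discontinuous statistics.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bayraktar, E. \& Wang, Y. 2026 Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065.
\item Bene\v s, V. E. 1981 Exact finite-dimensional filters for certain diffusions with nonlinear drift. \emph{Stochastics} \textbf{5}, 65--92.
\item Boel, R. K. \& Bene\v s, V. E. 1980 Recursive nonlinear estimation of a diffusion acting as the rate of an observed Poisson process. \emph{IEEE Trans. Inform. Theory} \textbf{26}, 561--575.
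\item Brigo, D. 1997 A finite dimensional filter with exponential conditional density. arXiv:0901.1952.
\item Brockett, R. W. \& Clark, J. M. C. 1980 The geometry of the conditional density equation. In \emph{Analysis and Optimisation of Stochastic Systems}. Academic Press.
\item Brody, D. C., Hughston, L. P. \& Yang, X. 2013 Signal processing with L\'evy information. \emph{Proc. R. Soc. A} \textbf{469}, 20120433. arXiv:1207.4028.
\item Chaleyat-Maurel, M. \& Genon-Catalot, V. 2006 Computable infinite dimensional filters with applications to discretized diffusion processes. arXiv:math/0505153.
\item Chaleyat-Maurel, M. \& Michel, D. 1984 Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics} \textbf{13}, 83--102.
\item Clark, J. M. C. 1978 The design of robust approximations to the stochastic differential equations of nonlinear filtering. In \emph{Communication Systems and Random Process Theory}. Sijthoff \& Noordhoff.
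\item Dong, R. T., Tam, L. F., Wong, W. S. \& Yau, S. S.-T. 1991 Structure and classification theorems of finite-dimensional exact estimation algebras. \emph{SIAM J. Control Optim.} \textbf{29}, 866--877.
\item Fukushima, M., Oshima, Y. \& Takeda, M. 2011 \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd edn. De Gruyter.
\item Germ, F. \& Gy\"ongy, I. 2022 On partially observed jump diffusions I. The filtering equations. arXiv:2205.08286.
\item Gonon, L. \& Teichmann, J. 2020 Linearized filtering of affine processes using stochastic Riccati equations. arXiv:1801.07796.
\item Harel, Y., Meir, R. \& Opper, M. 2016 Optimal encoding and decoding for point process observations: an approximate closed-form filter. arXiv:1609.03519.
\item Hazewinkel, M., Marcus, S. I. \& Sussmann, H. J. 1983 Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. \emph{Systems Control Lett.} \textbf{3}, 331--340.
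\item Jiao, J., Venkat, K. \& Weissman, T. 2017 Relations between information and estimation in discrete-time L\'evy channels. arXiv:1404.6812.
\item Kallianpur, G. \& Striebel, C. 1968 Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. \emph{Ann. Math. Statist.} \textbf{39}, 785--801.
\item Kaplan, J. L. \& Yorke, J. A. 1979 Nonassociative, real algebras and quadratic differential equations. \emph{Nonlinear Anal.} \textbf{3}, 49--51.
\item Kutschireiter, A., Surace, S. C. \& Pfister, J.-P. 2020 The hitchhiker's guide to nonlinear filtering. arXiv:1903.09247.
\item Mitter, S. K. 1979 On the analogy between mathematical problems of non-linear filtering and quantum physics. \emph{Ricerche di Automatica} \textbf{10}, 163--216.
\item Ocone, D. 1981 Finite dimensional estimation algebras in nonlinear filtering. In \emph{Stochastic Systems: The Mathematics of Filtering and Identification and Applications}. Reidel.
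\item Ocone, D., Baras, J. S. \& Marcus, S. I. 1982 Explicit filters for diffusions with certain nonlinear drifts. \emph{Stochastics} \textbf{8}, 1--16.
\item Papaspiliopoulos, O. \& Ruggiero, M. 2014 Optimal filtering and the dual process. \emph{Bernoulli} \textbf{20}, 1999--2019.
\item Pitman, J. \& Yor, M. 1982 A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{59}, 425--457.
\item Rhodes, I. B. \& Snyder, D. L. 1977 Estimation and control performance for space-time point-process observations. \emph{IEEE Trans. Automat. Control} \textbf{22}, 338--346.
\item Tam, L. F., Wong, W. S. \& Yau, S. S.-T. 1990 On a necessary and sufficient condition for finite dimensionality of estimation algebras. \emph{SIAM J. Control Optim.} \textbf{28}, 173--185.
\end{list}}

\end{document}
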